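# INTEGRAL FUNCTIONALS OF A DENSITY: ONE-SIDED INFERENCE BEYOND THE $o_p(n^{-1/4})$ RULE WITH SMOOTHNESS-FREE COVERAGE

Claude

*Autonomous unpublished manuscript*

We study lower confidence bounds for $\int\varphi(f)$ whose asymptotic coverage is uniform over all densities on $[0,1]^d$, and ask how accurate they can be when $f$ happens to be $s$-Hölder and bounded away from zero. The density may be vector-valued, which covers entropy, the Kullback–Leibler and Hellinger divergences, conditional entropy and explained variance. For a non-affine $\varphi$ of class $C^5$, consistent bounds exist if and only if $\varphi$ is convex. The best accuracy is then
$$n^{-1/2}\vee n^{-2\kappa s/(4s+(\kappa-1)d)},$$
where $\kappa=2$ if $\varphi$ is quadratic, $\kappa=3$ if it is not quadratic and its fourth directional derivatives are nonnegative, and $\kappa=4$ otherwise. When $\kappa=3$ and $1<s<d/4$, attainability is proved under an additional condition that all the named examples satisfy. For these examples the optimal accuracy below $s=d/4$ is $n^{-3s/(2s+d)}$, polynomially slower than the classical rate $n^{-4s/(4s+d)}$. A single bound, computed without knowledge of $s$, attains it with no logarithmic loss and is efficient for every $s>d/4$. Finally, when $\kappa=3$, $s\le1$ and $s<d/4$, restricting coverage to a Hölder ball of order $r<s$ restores the classical rate exactly when $r\ge 2s(d-4s)/(4s+3d)$.

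**Keywords:** honest confidence bound; U-statistic; entropy; adaptation; semiparametric inference

# 1 Introduction

## 1.1 Motivation and results overview

Standard semiparametric inference needs a nuisance estimator with error $o_p(n^{-1/4})$. For a density of smoothness $s$ in dimension $d$, this means $s>d/2$. Higher-order corrections give root-$n$ estimation down to $s=d/4$, and the rate $n^{-4s/(4s+d)}$ below that threshold. Delatte (2026) develops the corresponding Wald inference for $\int f^2$ on the line, with $s$ known and, below the threshold, with a known bound on the bias. That paper leaves open what happens for other functionals and what can be done when $s$ is unknown. The second question is the pressing one, since smoothness cannot be verified from a sample.

We address the two questions together. We require coverage for every density and use smoothness only to measure performance. Two-sided intervals cannot shrink under this requirement. One-sided bounds can, and they are what is needed to certify that two populations differ by at least a given divergence, or that covariates explain at least a given amount of variance.

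The usual construction bounds a convex functional from below by its tangent at a pilot estimator. This is valid whatever the pilot. However, it loses a Bregman divergence of the order of the squared pilot error, so its efficiency again rests on the $o_p(n^{-1/4})$ rule. We replace the tangent by a polynomial that lies below the functional at every density and can be estimated without bias.

Above $s=d/4$, dropping all smoothness assumptions from the coverage statement turns out to cost nothing. For every smooth convex integrand, our bound is asymptotically equivalent to the Wald bound of an efficient estimator.

Below $s=d/4$, the integrated square is an exception: only quadratic integrands keep the classical rate.

| Integrand | Examples | Best accuracy for $s<d/4$ |
|---|---|---|
| convex, quadratic | $\int f^2$ | $n^{-4s/(4s+d)}$ |
| convex, not quadratic, fourth derivative $\ge0$ | $\int f\log f$, Kullback–Leibler, $\int f^3$ | $n^{-3s/(2s+d)}$ |
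| convex, fourth derivative $<0$ somewhere | $\int f^\beta$, $2<\beta<3$ | $n^{-8s/(4s+3d)}$ |
| not convex | $-\int f^2$ | no consistent bound |

Accuracy is measured over Hölder densities bounded away from zero. In the second row, attainability for $s>1$ (which requires $d\ge5$) uses Condition R of Section 2.1. We also determine the cost of not knowing $s$, and how much smoothness must be assumed to bring the second row back to the classical rate when $s\le1$.

## 1.2 Literature overview

The estimation rates for smooth integral functionals come from Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996). From this work and from Robins, Li, Tchetgen and van der Vaart (2008) we take the idea of estimating a Taylor expansion around a pilot by U-statistics. Adaptive point estimation is treated by Efromovich and Low (1996), Giné and Nickl (2008) and Mukherjee, Tchetgen Tchetgen and Robins (2015). For nonquadratic functionals, these estimators rely on smoothness to control a bias of unknown sign.

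Donoho (1988) showed that many density functionals admit distribution-free confidence statements on one side only. The qualitative part of our classification is an instance of his principle. Tangent, or dual, bounds appear in Nguyen, Wainwright and Jordan (2010), Zhang and Janson (2020) and Ji, Lei and Spector (2023). For quadratic functionals, the sign of the projection bias is well known and is exploited by Liu, Mukherjee and Robins (2020), so our case $\kappa=2$ is essentially classical.

Requiring coverage on a large class and accuracy on a small one follows Cai and Low (2004), Robins and van der Vaart (2006) and Armstrong and Kolesár (2018). Our impossibility proofs use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), Han, Jiao, Weissman and Wu (2020), Goldenshluger and Lepski (2020) and, for tolerant testing, Canonne, Jain, Kamath and Li (2022). To our knowledge, the optimal rates for $\kappa=3,4$, their adaptive attainment and the threshold of Section 4.2 are new.

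## 1.3 Notations

We write $\varphi^{(i)}(x)$ for the $i$-th derivative of $\varphi$ as a multilinear form, and $\varphi^{(i)}(x)[e^i]$ for the $i$-th derivative in the direction $e$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. Distances on the cube are in the maximum norm. The standard normal quantile is $z_{1-\alpha}$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Rates are written as sequences tending to zero.

# 2 Honest lower bounds and optimal accuracy

## 2.1 Model, functionals, and their order

We observe i.i.d. pairs $X_i=(Z_i,Y_i)\in[0,1]^d\times\{1,\dots,q\}$, $i\le n$, with joint density $f=(f_1,\dots,f_q)$. The case $q=1$ is the ordinary density model. The parameter is
$$T(f)=\int_{[0,1]^d}\varphi(f(z))\,dz,$$
where throughout $\varphi$ is $C^5$ on $(0,\infty)^q$ and is not affine. A convex $\varphi$ is extended to $[0,\infty)^q$ as the supremum of its affine minorants. Then $T(f)\in(-\infty,\infty]$ is defined for every density.

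Let $\mathcal F$ be the set of all densities. For a fixed $M>q$, let $\mathcal F_M$ consist of those with values in $[1/M,M]^q$, and put
$$\Sigma(s,B)=\{f\in\mathcal F_M:\ \max_y\|f_y\|_{C^s}\le B\}.$$

Fix $\alpha\in(0,1/2)$. Let $L_n\in[-\infty,\infty)$ be a possibly randomized statistic and $\mathcal G$ a class of densities. We say that:

- $L_n$ is *honest* over $\mathcal G$ if $\liminf_n\inf_{f\in\mathcal G}P_f(L_n\le T(f))\ge1-\alpha$;
- $L_n$ has *accuracy* $\rho_n$ over $\mathcal G$ if $(T(f)-L_n)_+=O_p(\rho_n)$ uniformly over $\mathcal G$;
- $L_n$ *loses at least* $\rho_n$ over $\mathcal G$ if $\liminf_n\sup_{f\in\mathcal G}P_f(T(f)-L_n\ge c\rho_n)\ge1/2$ for some $c>0$.

The *order* of a convex integrand is
$$\kappa=\begin{cases}2&\text{if $\varphi$ is a quadratic polynomial},\\ 3&\text{if it is not, and }\varphi^{(4)}(x)[e^4]\ge0\text{ for all }x,e,\\ 4&\text{if }\varphi^{(4)}(x)[e^4]<0\text{ for some }x,e.\end{cases}$$

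**Condition R.** For a finite measure $\pi$,
$$\varphi(x)=\varphi_0(x)+\int\frac{b_t(x)^2}{c_t(x)}\,d\pi(t),$$
where $\varphi_0,b_t,c_t$ are affine with uniformly bounded coefficients. The coefficients of $c_t$, constant term included, are nonnegative and sum to at least one.

Along a line, $b_t^2/c_t$ is either a convex polynomial of degree at most two, or an affine function plus a nonnegative multiple of $1/c_t$. So Condition R implies convexity and $\kappa\le3$.

**Remark 2.1.** For $x,x'>0$,
$$x\log\frac{x}{x'}-x+x'=\int_0^1\frac{(1-t)(x-x')^2}{tx+(1-t)x'}\,dt,\qquad (\sqrt x-\sqrt{x'})^2=\frac2\pi\int_0^1\frac{\sqrt{t(1-t)}\,(x-x')^2}{tx+(1-t)x'}\,dt.$$
Hence the following functionals satisfy Condition R and have $\kappa=3$. Here $f_+=\sum_yf_y$, and $q\ge2$ in the last three items.

- The negative entropy $\int f\log f$.
- The integrals $\int f_1\log(f_1/f_2)$ and $\int(\sqrt{f_1}-\sqrt{f_2})^2$. For two equally likely labels, these are multiples of the Kullback–Leibler and squared Hellinger divergences.
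- The negative conditional entropy $\sum_y\int f_y\log(f_y/f_+)$.
- The moment $E[E(Y|Z)^2]=\int(\sum_y yf_y)^2/f_+$, which is the explained variance plus $(EY)^2$.

## 2.2 The optimal rates

For $p\in\{2,3,4\}$, define
$$\rho_{n,p}(s)=n^{-1/2}\vee n^{-2ps/(4s+(p-1)d)}.$$
These three rates equal $n^{-1/2}$ when $s\ge d/4$. When $s<d/4$, they become polynomially slower as $p$ grows. All proofs are in the Supplementary Material.

**Theorem 2.1.** *Let $s>0$. In parts 1 and 2, let $M$ and $B$ be large enough, depending on $\varphi$, $d$ and $s$.*

1. *If $\varphi$ is not convex, there is a $C^\infty$ density in $\mathcal F_M$ at which every bound honest over $\mathcal F_M$ loses at least a positive constant.*
2. *If $\varphi$ is convex, every bound honest over $\mathcal F_M$ loses at least $\rho_{n,\kappa}(s)$ over $\Sigma(s,B)$.*
3. *Let $\varphi$ be convex. If $\kappa=3$ and $1<s<d/4$, assume also Condition R. Then some bound is honest over $\mathcal F$ and has accuracy $\rho_{n,\kappa}(s)$ over $\Sigma(s,B)$ for every $B$.*

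At least one of $\varphi$ and $-\varphi$ is not convex, so part 1 rules out consistent honest two-sided intervals. The theorem gives the optimal rate in every case when $d\le4$. One case is left open in higher dimension: $\kappa=3$ and $1<s<d/4$ without Condition R. There we only know that the optimal rate lies between $\rho_{n,3}(s)$ and $\rho_{n,4}(s)$.

**Remark 2.2.** The rates have a simple origin. Divide the cube into $k\gg n$ cells. A Hölder density can oscillate in every cell with variance $k^{-2s/d}$. A rough density can produce the same variance through large oscillations in a few cells, and pairs of observations do not distinguish the two.

If the third derivative of $\varphi$ is nonzero, skewed oscillations lower $T$ by order $k^{-2s/d}$. Detecting them takes cells containing three observations. If the fourth derivative is negative, even symmetric oscillations lower $T$, and four observations are needed. About $n^\kappa/k^{\kappa-1}$ cells contain $\kappa$ observations, and the rate balances $k^{-2s/d}$ against the inverse square root of this number.

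**Remark 2.3.** Delatte (2026, Remarks 4.1 and 4.2) obtains the rate $n^{-3s/(2s+1)}$ with a single-bandwidth estimator of $\int f^3$, and notes that it falls short of the minimax rate. On Hölder classes, Theorem 2.1 shows that this same exponent is optimal once coverage may not rely on smoothness.

# 3 Polynomial minorants and the confidence bound

From now on $\varphi$ is convex, unless stated otherwise.

## 3.1 Polynomial minorants

A *resolution* is a power $k$ of $2^d$. Its *cells* are the $k$ dyadic cubes of volume $1/k$. Fix an integer $\ell\ge0$. Let $\Pi_k$ be the componentwise orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each cell, and let $K_k$ be its kernel.

Let $a=\Pi_ka$ be a function with values in $[1/(2M),2M]^q$, to be thought of as a pilot estimator. Put $u=f-a$ and
$$R(x)=\varphi(a+x)-\varphi(a)-\varphi'(a)[x]\ge0,$$
which depends on $z$ through $a$. Then
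$$T(f)=T_a(f)+\int R(u),\qquad T_a(f)=\int\{\varphi(a)-\varphi'(a)[a]\}+E_f\,\xi_a(X_1),\tag{3.1}$$
where $\xi_a(z,y)=\partial_y\varphi(a(z))$.

For a cell $I$, write $\langle g\rangle=k\int_Ig$. Let $\nu_I$ be $k$ times the product of Lebesgue and counting measure on $I\times\{1,\dots,q\}$. We call $(p,\ell)$ *admissible* in the following cases:

- $p=2$ and $\kappa=2$, with any $\ell$;
- $p=3$ and $\kappa=3$, with $\ell=0$;
- $p=3$ under Condition R, with any $\ell$;
- $p=4$, with any $\ell$.

**Lemma 3.1.** *Let $(p,\ell)$ be admissible. For each cell $I$ there is a polynomial*
$$H_I=\sum_{i=2}^p\int G_{I,i}\,u^{\otimes i}\,d\nu_I^i,\tag{3.2}$$
*whose kernels are determined by $a$ and bounded by a constant depending only on $\varphi,M,d,q,\ell$, such that:*

1. *$H_I\le\langle R(u)\rangle$ for every $f\in\mathcal F$;*
2. *if $f\in\mathcal F_M$ and $\|u\|_\infty\le c$, then $\langle R(u)\rangle-H_I\le C\langle|f-\Pi_kf|^2\rangle+C\|u\|_\infty^4\,1\{p\ge3\}$.*

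## 3.2 The confidence bound

Fix an admissible pair and a sequence $\omega_n\to\infty$ with $\omega_n\le\log\log n$. Let $\mathcal K$ be the set of resolutions with
$$k\ge n/\log n,\qquad k^{p-1}\le n^pe^{-\sqrt{\log n}}.$$
Let $k_{\min}$ be its smallest element, and put $w_k=(k/n^2+k^{p-1}/n^p)^{1/2}$.

**Step 1 (pilot).** Let $n_0=\lfloor n/\log n\rfloor$, and let $m$ be the largest resolution not exceeding $n^{3/4}/\log^3n$. Set
$$a_y(z)=\frac1{n_0}\sum_{i\le n_0}K_m(z,Z_i)1\{Y_i=y\}.$$
If $a$ takes a value outside $[1/(2M),2M]^q$, return $L_n=-\infty$. Otherwise choose $\hat k\in\mathcal K$ by any rule that uses only these $n_0$ observations.

**Step 2 (levels).** Put $\lambda_k=\omega_n+2\log(1+|\log_2(k/n)|)$. If $\hat k=k_{\min}$, put $\alpha'=\alpha$. Otherwise put $\alpha'=\alpha/2$ and reset $\lambda_{\hat k}=\log(2/\alpha)$.

**Step 3 (linear part).** Let $\bar\xi$ and $\hat\sigma^2$ be the empirical mean and variance of $\xi_a$ over the other $n_1=n-n_0$ observations. Set
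$$L_n^{\rm lin}=\int\{\varphi(a)-\varphi'(a)[a]\}+\bar\xi-z_{1-\alpha'}\frac{\hat\sigma+n^{-1/8}}{\sqrt{n_1}}.$$

**Step 4 (correction).** Draw an independent $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N\wedge n_1$ of those $n_1$ observations. For $k\in\mathcal K$ and a cell $I$, let $N_I$ be the number of kept observations in $I$. Expand $H_I$ in powers of $f$. Replace each term $\int Gf^{\otimes i}d\nu_I^i$ by $(2k/n)^i$ times the sum of $G$ over ordered $i$-tuples of distinct kept observations in $I$. Call the result $W_I$.

Let $A\ge1$ be the constant specified in Section A.3. The resolution $k$ is *retained* if
$$\max_IN_I\le\log^2n\quad\text{and}\quad\sum_IW_I^2\le V_k:=A^2k^2w_k^2.\tag{3.3}$$
Finally, set
$$\Gamma_n=0\vee\max_{k\text{ retained}}\Big\{\frac1k\sum_IW_I-3A\sqrt{\lambda_k}\,w_k\Big\},\qquad L_n=L_n^{\rm lin}+\Gamma_n.$$

**Proposition 3.2.** *For every admissible pair and every rule for choosing $\hat k$, the bound $L_n$ is honest over $\mathcal F$.*

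**Remark 3.1.** The checks (3.3) take the place of a boundedness assumption. The constant $M$ enters the construction, but coverage holds whether or not $f\in\mathcal F_M$. The tuning is designed for the asymptotic theory and has not been calibrated for small samples.

# 4 Adaptation: efficiency, phase transition, and partial smoothness

## 4.1 Unknown smoothness

For $k<k'$ in $\mathcal K$, let $\hat E(k,k')$ be the average of $1\{Y_i=Y_j\}(K_{k'}-K_k)(Z_i,Z_j)$ over distinct $i,j\le n_0$. Put $e_{k'}=(\log n)^4\sqrt{k'}/n$. In the manner of Lepski (1991), choose
$$\hat k=\min\{k\in\mathcal K:\ \hat E(k,k')\le w_k+2e_{k'}\text{ for all }k'\in\mathcal K,\ k'>k\}.\tag{4.1}$$
The efficient influence function of $T$ is $\xi_f-E_f\xi_f$. We denote its variance by $\sigma_f^2$.

**Theorem 4.1.** *Let $(p,\ell)$ be admissible and let $L_n$ use (4.1). Then $L_n$ is honest over $\mathcal F$. For every $B$ and every $s\le\ell+1$, the following hold uniformly over $\Sigma(s,B)$.*

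1. *If $s>d/4$, then*
$$L_n=T(f)+\frac1n\sum_{i=1}^n\{\xi_f(X_i)-E_f\xi_f\}-\frac{z_{1-\alpha}\sigma_f}{\sqrt n}+o_p(n^{-1/2}).\tag{4.2}$$
2. *If $s=d/4$, the accuracy is $(\omega_n/n)^{1/2}$.*
3. *If $s<d/4$ and $p\ge3$, the accuracy is $\rho_{n,p}(s)$.*
4. *If $s<d/4$ and $p=2$, the accuracy is $\rho_n^*(s)=(n^{-2}\log\log n)^{2s/(4s+d)}$, uniformly for $s$ in compact subsets of this range.*

**Remark 4.1.** The choice $\ell=\lfloor d/4\rfloor$ covers all $s>0$, since smoother balls are contained in a ball of order $\ell+1>d/4$. With this $\ell$, taking $p=4$ gives (4.2) for every convex $\varphi$ and every $s>d/4$. One may take $p=\kappa$ unless $\kappa=3$, $d\ge4$ and Condition R fails.

Part 3 has no logarithmic loss because the bias can be assessed from pairs of observations, which are far more plentiful than triples. The losses in parts 2 and 4 cannot be removed. The next result adapts arguments of Spokoiny (1996) and Efromovich and Low (1996).

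**Proposition 4.2.** *Let $M$ and $B$ be large enough.*

1. *If $0<s_1<s_2<d/4$ and $L_n$ is any bound honest over $\mathcal F_M$, then for some $c>0$,*
$$\liminf_n\sup_{s\in[s_1,s_2]}\sup_{f\in\Sigma(s,B)}P_f\big(T(f)-L_n\ge c\rho_n^*(s)\big)\ge1-\alpha.$$
2. *No bound satisfying (4.2) at every $C^\infty$ density in $\mathcal F_M$ has accuracy $n^{-1/2}$ over $\Sigma(d/4,B)$.*

## 4.2 How much smoothness must be assumed

Between assuming nothing and assuming the true smoothness $s$, one can require coverage over a ball of order $r<s$.

**Theorem 4.3.** *Let $\kappa=3$, $0<r<s\le1$ and $s<d/4$, and let $M,B$ be large enough. Put*
$$\rho_n(r,s)=n^{-4s/(4s+d)}\vee n^{-3(2s+r)/(4s+2r+2d)}.$$
*Every bound honest over $\Sigma(r,B)$ loses at least $\rho_n(r,s)$ over $\Sigma(s,B)$. Some bound, depending on $r,s,B,M$, is honest over $\Sigma(r,B)$ and has this accuracy over $\Sigma(s,B)$. In particular, the rate $n^{-4s/(4s+d)}$ is attainable if and only if*
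$$r\ge\frac{2s(d-4s)}{4s+3d}.$$

**Remark 4.2.** The threshold is positive, so the loss in Theorem 2.1 persists under a weak enough Hölder assumption. It is also small: its maximum over $s$ is $(7-4\sqrt3)d/2\approx0.036\,d$.

# References

Armstrong, T. B., and M. Kolesár (2018): "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Birgé, L., and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Cai, T. T., and M. G. Low (2004): "An Adaptation Theory for Nonparametric Confidence Intervals," *Annals of Statistics*, 32, 1805–1840.

Canonne, C., A. Jain, G. Kamath, and J. Li (2022): "The Price of Tolerance in Distribution Testing," *Conference on Learning Theory*.

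Delatte, P. (2026): "Integrated Square of a Density: Semiparametric Inference Beyond the $o_p(n^{-1/4})$ Rule," manuscript, version of 19 May.

Donoho, D. L. (1988): "One-Sided Inference about Functionals of a Density," *Annals of Statistics*, 16, 1390–1420.

Efromovich, S., and M. Low (1996): "On Optimal Adaptive Estimation of a Quadratic Functional," *Annals of Statistics*, 24, 1106–1125.

Giné, E., and R. Nickl (2008): "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli*, 14, 47–61.

Goldenshluger, A., and O. Lepski (2020): "Minimax Estimation of Norms of a Probability Density: I. Lower Bounds," arXiv:2008.10979.

Han, Y., J. Jiao, T. Weissman, and Y. Wu (2020): "Optimal Rates of Entropy Estimation over Lipschitz Balls," *Annals of Statistics*, 48, 3228–3250.

Ji, W., L. Lei, and A. Spector (2023): "Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects," arXiv:2310.08115.

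Kerkyacharian, G., and D. Picard (1996): "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *Annals of Statistics*, 24, 485–507.

Last, G., and M. D. Penrose (2011): "Poisson Process Fock Space Representation, Chaos Expansion and Covariance Inequalities," *Probability Theory and Related Fields*, 150, 663–690.

Laurent, B. (1996): "Efficient Estimation of Integral Functionals of a Density," *Annals of Statistics*, 24, 659–681.

Lepski, O. (1991): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Liu, L., R. Mukherjee, and J. M. Robins (2020): "On Nearly Assumption-Free Tests of Nominal Confidence Interval Coverage for Causal Parameters Estimated by Machine Learning," *Statistical Science*, 35, 518–539.

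Mukherjee, R., E. Tchetgen Tchetgen, and J. Robins (2015): "Lepski's Method and Adaptive Estimation of Nonlinear Integral Functionals of Density," arXiv:1508.00249.

Nguyen, X., M. J. Wainwright, and M. I. Jordan (2010): "Estimating Divergence Functionals and the Likelihood Ratio by Convex Risk Minimization," *IEEE Transactions on Information Theory*, 56, 5847–5861.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Robins, J., and A. van der Vaart (2006): "Adaptive Nonparametric Confidence Sets," *Annals of Statistics*, 34, 229–253.

Spokoiny, V. G. (1996): "Adaptive Hypothesis Testing Using Wavelets," *Annals of Statistics*, 24, 2477–2498.

Zhang, L., and L. Janson (2020): "Floodgate: Inference for Model-Free Variable Importance," arXiv:2007.01283.

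# Supplementary Material

# A Proofs

## A.1 Proof for the polynomial minorants

*Proof of Lemma 3.1.* Fix a cell and put $v=\Pi_ku$, so that $u-v=f-\Pi_kf$. Each value of $v$ is the integral of $u$ against a bounded kernel with respect to $\nu_I$. Hence each $H_I$ below has the form (3.2).

*Case $p=2$.* Here $R$ is a positive semidefinite quadratic form that does not depend on $z$. Take $H_I=\langle R(v)\rangle$. By orthogonality, $\langle R(u)\rangle-H_I=\langle R(u-v)\rangle$, which gives both claims.

*Case $p=3$, $\ell=0$.* Here $a$ and $v=\langle u\rangle$ are constant on the cell. Take
$$H_I=\tfrac12\varphi''(a)[v^2]+\tfrac16\varphi'''(a)[v^3].$$
Jensen's inequality gives $\langle R(u)\rangle\ge R(v)$. Taylor's formula with a nonnegative fourth derivative gives $R(v)\ge H_I$. This extends to boundary points $a+v$, because a closed convex function is continuous along segments issued from the interior of its domain. In the setting of part 2, the two gaps are at most $C\langle|u-v|^2\rangle$ and $C|v|^4$.

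*Case $p=3$ under Condition R.* Put $g_t=b_t/c_t$ and $\gamma_t=g_t(a)+g_t'(a)[v]$. The identity
$$\frac{b_t(x)^2}{c_t(x)}-\{2\gamma_tb_t(x)-\gamma_t^2c_t(x)\}=c_t(x)\{g_t(x)-\gamma_t\}^2$$
shows that, for each $z$, the function $\varphi_0+\int(2\gamma_tb_t-\gamma_t^2c_t)\,d\pi$ is an affine minorant of $\varphi$. Evaluate it at $f(z)$, subtract the tangent of $\varphi$ at $a(z)$, and average over the cell. Since $b_t(f)-g_t(a)c_t(f)=c_t(a)g_t'(a)[u]$, the result is
$$H_I=\int\big\langle2c_t(a)\,g_t'(a)[u]\,g_t'(a)[v]-c_t(a+u)\,(g_t'(a)[v])^2\big\rangle\,d\pi(t).$$
This proves part 1. Part 2 follows from the same identity and $|g_t(f)-\gamma_t|\le C(|u-v|+|u|^2)$.

*Case $p=4$.* Write $\|v\|=\langle|v|^2\rangle^{1/2}$. Equivalence of norms on polynomials gives $\sup_I|v|\le C\|v\|$. Since $f\ge0$ and $\langle f\rangle=\langle a+v\rangle$, we also have $\langle|u|\rangle\le C(1+\|v\|)$. Let $S(x)=\sum_{i=2}^4\varphi^{(i)}(a)[x^i]/i!$ and take
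$$H_I=\langle S(v)+S'(v)[u-v]\rangle-A_0\|v\|^4.$$

Suppose that $\sup_I|v|\le1/(4M)$. Convexity gives $R(u)\ge R(v)+R'(v)[u-v]$. Taylor's formula gives $|R(v)-S(v)|+|R'(v)-S'(v)|\le C|v|^4$. As $\langle|u|\rangle\le C$, part 1 holds for $A_0$ large.

If instead $\sup_I|v|>1/(4M)$, then $\|v\|\ge c$, and the first term of $H_I$ is at most $C\|v\|^4$. For $A_0$ large, $H_I\le0\le\langle R(u)\rangle$.

In the setting of part 2 the first alternative holds. The convexity inequality then loses at most $C|u-v|^2$, and the other terms lose at most $C\|v\|^4\le C\|u\|_\infty^4$. ∎

## A.2 Proof of coverage

Since $P(N>n_1)\to0$, we may treat the kept observations as a Poisson process with intensity $nf/2$. This changes all probabilities by $o(1)$, uniformly in $f$.

We use the following standard facts. Consider a Poisson process with finite intensity measure $f\,d\nu/\tau$, and a polynomial $Q(f)=\sum_{i\le p}\int G_if^{\otimes i}d\nu^i$ with bounded symmetric kernels. Let $\hat Q$ replace the $i$-th integral by $\tau^i$ times the sum of $G_i$ over distinct $i$-tuples of points. Then
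$$E\hat Q=Q(f),\qquad\operatorname{Var}\hat Q=\sum_{i=1}^p\frac{\tau^i}{i!}\int(Q^{(i)})^2f^{\otimes i}\,d\nu^i,\tag{A.1}$$
where $Q^{(i)}$ is the kernel of the $i$-th derivative of $Q$ at $f$. The first identity is Mecke's formula. The second is the Fock space isometry (Last and Penrose, 2011, Theorem 1.1), since the expected $i$-fold add-one difference of $\hat Q$ is $\tau^iQ^{(i)}$. For $W_I$, we have $\nu=\nu_I$ and $\tau=2k/n$.

*Proof of Proposition 3.2.* Condition on a pilot sample for which Step 1 does not return $-\infty$. All bounds below are uniform in that sample and in $f\in\mathcal F$.

*Linear part.* The function $\xi_a$ is bounded by $C$. Let $\sigma^2$ be its variance. Then $|\hat\sigma-\sigma|=O_p(n^{-1/4})$, so $\hat\sigma+n^{-1/8}\ge\sigma+n^{-1/8}/2$ with probability tending to one. Apply the Berry–Esseen theorem if $\sigma\ge n^{-1/4}$, and Chebyshev's inequality otherwise. This gives
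$$P(L_n^{\rm lin}>T_a(f))\le\alpha'+o(1).\tag{A.2}$$

*Correction.* Fix $k\in\mathcal K$ and put $\Lambda=\log^2n$. Let $\mathcal E_k$ be the event that $k$ is retained and its term in $\Gamma_n$ exceeds $\int R(u)$.

The kernels are bounded, so $|W_I|\le C(1+\tau N_I)^p$. The variables $W_I'=W_I1\{N_I\le8\Lambda\}$ are therefore independent and bounded by $b=C(1+8\tau\Lambda)^p$. They equal $W_I$ when $k$ is retained. Since $V_k\asymp k(\tau^2+\tau^p)$, treating $k\le n$ and $k>n$ separately gives, for large $n$,
$$b^2/V_k\le C(\log n)^{16}e^{-\sqrt{\log n}}.\tag{A.3}$$
There are three cases.

(i) *Some cell has $EN_I>2\Lambda$.* The first check in (3.3) then passes with probability at most $e^{-\Lambda/4}$.

(ii) *The sum $U=\sum_IE(W_I')^2$ exceeds $2V_k$.* The variance of $\sum_I(W_I')^2$ is at most $b^2U$. By Chebyshev's inequality, $k$ is retained with probability at most $4b^2/U\le2b^2/V_k$.

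(iii) *Neither of these holds.* Then $P(N_I>8\Lambda)\le(e/4)^{8\Lambda}$ and $EW_I^2\le n^C$. By Cauchy–Schwarz, $|EW_I'-H_I|\le n^{-2}$ for large $n$. By Bernstein's inequality, with probability at least $1-e^{-\lambda_k}$,
$$\sum_IW_I'\le\sum_IH_I+kn^{-2}+2\sqrt{V_k\lambda_k}+b\lambda_k\le\sum_IH_I+3\sqrt{V_k\lambda_k}.$$
The last step uses (A.3) and $1\le\lambda_k\le C\log\log n$. Lemma 3.1 gives $k^{-1}\sum_IH_I\le\int R(u)$, so $P(\mathcal E_k)\le e^{-\lambda_k}$.

There are $O(\log n)$ resolutions, and $\int R(u)\ge0$. Hence
$$P\Big(\Gamma_n>\int R(u)\Big)\le\sum_{k\in\mathcal K}e^{-\lambda_k}+o(1)\le\alpha-\alpha'+Ce^{-\omega_n}+o(1).\tag{A.4}$$
The proposition follows from (3.1), (A.2) and (A.4). ∎

## A.3 Proofs of accuracy and efficiency

Let $f\in\Sigma(s,B)$ with $s\le\ell+1$. Local Taylor approximation gives $\|f-\Pi_kf\|_\infty\le Ck^{-s/d}$. Apply Bernstein's inequality to the $O(m)$ coefficients of the pilot. With probability tending to one,
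$$\delta:=\|f-a\|_\infty\le Cm^{-s/d}+C\sqrt{m\log n/n_0}.$$
We work conditionally on such a pilot. For large $n$, Step 1 does not stop and $\delta\le1/\log n$. Moreover,
$$\delta^4\le Cn^{-3s/d}(\log n)^{12s/d}+Cn^{-1/2}(\log n)^{-2}=o(\rho_{n,p}(s))\qquad\text{for }p=3,4.\tag{A.5}$$

The polynomial $H_I$ has no terms of degree below two in $u$. So $|H_I|\le C\delta^2$ and $|H_I^{(1)}|\le C\delta$, and its higher derivative kernels are bounded. Since $\delta\le1\wedge\tau$, (A.1) gives
$$EW_I^2\le C(\tau^2+\tau^p),$$
with $C$ depending only on $\varphi,M,d,q,\ell$. We fix $A$ so large that this implies $\sum_IEW_I^2\le V_k/2$.

Any given $k\in\mathcal K$ is then retained with probability tending to one. Indeed, $EN_I\le C\log n$, so the first check passes by the Poisson tail bound and a union bound. For the second, Chebyshev's inequality gives $P(\sum_I(W_I')^2>V_k)\le2b^2/V_k$.

Also, $k^{-1}\sum_I(W_I-H_I)=O_p(w_k)$. By Lemma 3.1, for any $k\in\mathcal K$ determined by the pilot,
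$$\int R(u)-\Gamma_n\le C\|f-\Pi_kf\|_2^2+C\delta^41\{p\ge3\}+O_p(\sqrt{\lambda_k}\,w_k).\tag{A.6}$$
The linear part satisfies $T_a(f)-L_n^{\rm lin}=O_p(n^{-1/2})$.

*Proof of Theorem 2.1(3).* Take $\ell=\lceil s\rceil-1$. If $s\ge d/4$, take $p=4$ and a deterministic $\hat k\asymp n$. If $s<d/4$, take $p=\kappa$ and $\hat k\asymp n^{pd/(4s+(p-1)d)}$. The pair $(p,\ell)$ is admissible under the stated assumptions. For large $n$, we have $\hat k\in\mathcal K\setminus\{k_{\min}\}$, so $\lambda_{\hat k}=\log(2/\alpha)$. Both $\hat k^{-2s/d}$ and $w_{\hat k}$ are $O(\rho_{n,\kappa}(s))$. Apply Proposition 3.2, (A.5) and (A.6). ∎

*Proof of Theorem 4.1.* Honesty is Proposition 3.2. Part 2 follows from (A.5) and (A.6) with $k\asymp n$. Part 4 follows from (A.6) with $k\asymp(n^2/\log\log n)^{d/(4s+d)}$, all constants being locally uniform in $s$.

For the other parts, we analyze the selector. The U-statistic $\hat E(k,k')$ has mean $E(k,k')=\|\Pi_{k'}f-\Pi_kf\|_2^2$. Its kernel is that of a projection of rank at most $Ck'$, and $f$ is bounded by $M$. Hoeffding's variance formula therefore gives
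$$\operatorname{Var}\hat E(k,k')\le C\{E(k,k')/n_0+k'/n_0^2\}.$$
Apply Chebyshev's inequality at $\log^2n$ standard deviations to the $O(\log^2n)$ pairs. With probability tending to one,
$$|\hat E(k,k')-E(k,k')|\le E(k,k')/2+e_{k'}\quad\text{for all }k<k'\text{ in }\mathcal K.\tag{A.7}$$
On this event, $\hat k\le k$ for any $k\in\mathcal K$ with $2\|f-\Pi_kf\|_2^2\le w_k$.

*Part 3.* The last inequality holds for a deterministic $k^*\asymp n^{pd/(4s+(p-1)d)}$, so $\hat k\le k^*$. If $\hat k<k^*$, then (4.1) and (A.7) give $E(\hat k,k^*)\le2w_{k^*}+6e_{k^*}$. Since $p\ge3$ and $k^*/n$ grows polynomially, $e_{k^*}=o(w_{k^*})$. In either case,
$$\|f-\Pi_{\hat k}f\|_2^2\le Cw_{k^*}\le C\rho_{n,p}(s).$$
If $\hat k\ne k_{\min}$, then $\sqrt{\lambda_{\hat k}}\,w_{\hat k}\le Cw_{k^*}$. If $\hat k=k_{\min}$, then $w_{\hat k}\asymp(n\log n)^{-1/2}$ and $\sqrt{\lambda_{\hat k}}\,w_{\hat k}=o(n^{-1/2})$. Apply (A.5) and (A.6) at $\hat k$.

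*Part 1.* Here $k_{\min}^{-2s/d}=o(w_{k_{\min}})$. So $\hat k=k_{\min}$ and $\alpha'=\alpha$ with probability tending to one. Then (A.4), (A.5) and (A.6) give $\Gamma_n=\int R(u)+o_p(n^{-1/2})$.

We have $\|\xi_a-\xi_f\|_\infty\le C\delta\to0$, so $\hat\sigma-\sigma_f\to0$ in probability. Since also $n_0/n\to0$,
$$\bar\xi-E_f\xi_a=\frac1n\sum_{i=1}^n\{\xi_f(X_i)-E_f\xi_f\}+o_p(n^{-1/2}).$$
Substituting in (3.1) gives (4.2). ∎

## A.4 Proofs of the impossibility results

In the following construction $\varphi$ need not be convex. Fix $x_0\in(0,\infty)^q$ and a direction $e$, scaled so that $|e_y|\le x_{0,y}/2$. Choose a positive $C^\infty$ density $f^\circ$ equal to $x_0$ on a small cube $D$. Take $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^3>0$.

Divide $D$ into $k$ equal cubes and let $\psi_j$ be the copy of $\psi$ rescaled to the $j$-th. For $\theta\in[-1,1]^k$, put
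$$f^\theta=f^\circ+e\sum_j\theta_j\psi_j.$$
For large $M$, these densities belong to $\mathcal F_M$. For large $B$, they belong to $\Sigma(s,B)$ whenever $\max_j|\theta_j|\le k^{-s/d}$. Moreover,
$$T(f^\theta)=T(f^\circ)+\frac{|D|}k\sum_jF(\theta_j),\qquad F(t)=\int\{\varphi(x_0+te\psi)-\varphi(x_0)\}.$$
We have $F(0)=F'(0)=0$ and $F^{(i)}(0)=\varphi^{(i)}(x_0)[e^i]\int\psi^i$. Let $\bar P_i$ be the law of the sample when the $\theta_j$ are i.i.d. with law $\mu_i$.

**Lemma A.1.** *Suppose that $\mu_0$ and $\mu_1$ have equal moments of order less than $p$, and that all their moments differ by at most $\gamma$. If $k\ge n$, then $\mathrm{KL}(\bar P_0,\bar P_1)\le C\gamma^2n^p/k^{p-1}$.*

*Proof.* Condition on which observations fall in which small cube, and on the values of those outside $D$. The law of this information does not depend on $\theta$. Given it, the small cubes are independent under each $\bar P_i$.

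In cube $j$, holding $N_j$ observations, the conditional density relative to $\theta_j=0$ is
$$g_i=\int\prod_{l=1}^{N_j}\{1+t\zeta(X_l)\}\,d\mu_i(t),\qquad\zeta(z,y)=e_y\psi_j(z)/x_{0,y}.$$
Under $\theta_j=0$, the variable $\zeta$ is centered and bounded by $1/2$. Products of the $\zeta(X_l)$ over distinct index sets are orthogonal, so
$$E(g_0-g_1)^2\le\gamma^22^{N_j}1\{N_j\ge p\}.$$
Since $g_1\ge2^{-N_j}$, the conditional chi-square divergence, and hence the conditional Kullback–Leibler divergence, is at most $\gamma^24^{N_j}1\{N_j\ge p\}$. Finally, $P(N_j=l)\le(n/k)^l/l!$. Take expectations and sum over $j$. ∎

We use the lemma as follows. Let $T_i$ be the prior mean of $T(f^\theta)$ under $\mu_i$, and suppose that:

- $\Delta=T_0-T_1>0$;
- the prior standard deviations of $T(f^\theta)$ are $o(\Delta)$;
- $\mathrm{TV}(\bar P_0,\bar P_1)\le1/2-\alpha$.

If $L_n$ is honest over a class supporting the second prior, then $\bar P_1(L_n\le T_1+\Delta/3)\ge1-\alpha-o(1)$. The same event has probability at least $1/2-o(1)$ under $\bar P_0$. So $L_n$ loses at least $\Delta$ over any class supporting the first prior. Note that $|F(t)|\le Ct^2$, so the prior variances are at most $Ck^{-1}\int t^4d\mu_i$.

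*Proof of Theorem 2.1(1).* Choose $x_0,e$ with $F''(0)<0$, and a small $t>0$ with $F(\pm t)<0$. Let $\mu_0$ be the point mass at zero and $\mu_1$ uniform on $\{\pm t\}$. Then $\Delta$ is a positive constant. With $k\asymp n^3$ and $p=2$, the divergence and the prior variances tend to zero. The first prior is concentrated on $f^\circ$. ∎

*Proof of Theorem 2.1(2).* Since $\varphi$ is convex and not affine, we can choose $x_0,e$ with $F''(0)>0$. Take $k=1$ and a small $t>0$ with $F'(t)>0$. The point masses at $t$ and $t-c/\sqrt n$ give $\Delta\asymp n^{-1/2}$ and a Kullback–Leibler divergence at most $Cc^2$. Taking $c$ small settles $s\ge d/4$.

Now let $s<d/4$ and put $\varepsilon=k^{-s/d}$, so that $k\varepsilon^2\to\infty$. Let $\mu_0$ be uniform on $\{\pm\varepsilon\}$. We choose $\mu_1$ according to $p=\kappa$.

*Case $p=2$.* Take $F''(0)>0$ and let $\mu_1$ be the point mass at zero. Then $\Delta\ge c\varepsilon^2$ and $\gamma\le\varepsilon^2$.

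*Case $p=3$.* As $\varphi$ is not quadratic, we can choose $x_0$ and $e$, including its sign, so that $F'''(0)<0$. Write $F(x)=F''(0)x^2/2+x^3F_3(x)$, where $F_3$ is bounded and $F_3\le-c$ on some interval $[-t_0,t_0]\subset[-1,1]$. For $t\le t_0$ with $\varepsilon/t\to0$, let
$$\mu_1(\{t\})=\frac{\varepsilon^2}{t^2+\varepsilon^2},\qquad\mu_1(\{-\varepsilon^2/t\})=\frac{t^2}{t^2+\varepsilon^2}.$$
This law has mean zero and variance $\varepsilon^2$, like $\mu_0$. The atom at $t$ contributes at most $-c\varepsilon^2t$ to $\int x^3F_3\,d\mu_1$. The remaining atoms of both laws contribute $O(\varepsilon^3)$. Hence
$$\Delta\ge c\varepsilon^2t,\qquad\gamma\le2\varepsilon^2t,\qquad\int x^4d\mu_i\le\varepsilon^2t^2.\tag{A.8}$$
For the present proof, take $t=t_0$.

*Case $p=4$.* Choose $F^{(4)}(0)<0$. Write $F$ as its cubic Taylor polynomial plus $x^4F_4(x)$, and fix a small $t$ with $F_4(\pm t)<0$. Let $\mu_1$ put mass $\varepsilon^2/(2t^2)$ at each of $\pm t$ and the rest at zero. Its first three moments agree with those of $\mu_0$. So $\Delta\ge c\varepsilon^2-C\varepsilon^4$ and $\gamma\le2\varepsilon^2$.

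In each case, the prior standard deviations are $O(\varepsilon/\sqrt k)=o(\Delta)$. By Lemma A.1, the divergence is at most $Cn^pk^{-4s/d-p+1}$. Take $k$ to be a large multiple of $n^{pd/(4s+(p-1)d)}$, rounded up to a resolution. Then $k\ge n$, Pinsker's inequality gives the required total variation bound, and $\Delta\ge c\rho_{n,p}(s)$. ∎

*Proof of Proposition 4.2.* Keep $x_0,e$ with $\varphi''(x_0)[e^2]>0$. Replace $\psi$ by a multiple, bounded by one, of a compactly supported orthonormal wavelet of class $C^d$. At level $j$, select of the order of $2^{jd}$ functions $\psi(2^j\cdot-i)$ with disjoint supports in $D$. Give them independent uniform signs and amplitude $\varepsilon_j$.

For small $\varepsilon_j$, every resulting density has $T(f)\ge T(f^\circ)+c\varepsilon_j^2$. It lies in $\Sigma(s,B)$ if $\varepsilon_j\le2^{-js}$ and $s\le d/4$.

Let $\mathcal L_j$ be the likelihood ratio of the mixture to $P_{f^\circ}$. For two densities $f$ and $\tilde f$, the product of their likelihood ratios has $P_{f^\circ}$-mean
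$$\Big\{1+\sum_y\int(f_y-f_y^\circ)(\tilde f_y-f_y^\circ)/f_y^\circ\Big\}^n.$$
Orthogonality across levels and $\cosh x\le e^{x^2/2}$ therefore give
$$E\mathcal L_j\mathcal L_{j'}=1\quad(j\ne j'),\qquad E\mathcal L_j^2\le\exp(Cn^2\varepsilon_j^42^{-jd}).$$

1. Put $\varepsilon_j^2=c_02^{jd/2}\sqrt{\log\log n}/n$ with $c_0\le1$, and define $s_j$ by $\varepsilon_j=2^{-js_j}$. Of the order of $\log n$ levels have $s_j\in[s_1,s_2]$, and they satisfy $\varepsilon_j^2\ge c_0\rho_n^*(s_j)$. The average of their $\mathcal L_j$ has variance $O((\log n)^{Cc_0^2-1})$, which vanishes for small $c_0$. So the event $\{L_n\le T(f^\circ)\}$ has probability at least $1-\alpha-o(1)$ under the averaged mixture, which proves the claim.

2. Fix $A'>0$. Choose $2^{jd}$ within a factor $2^d$ of $n/(A')^2$, and put $\varepsilon_j=2^{-jd/4}$. Then $E\mathcal L_j^2$ is bounded, so the mixture is contiguous to $P_{f^\circ}$. The expansion (4.2) at $f^\circ$ therefore also holds under the mixture.

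   The law of $\xi_{f^\circ}(X_1)$ is unchanged by the perturbations, because $\xi_{f^\circ}$ is constant in $z$ on $D$ and the bumps integrate to zero. Thus $\sqrt n\{L_n-T(f^\circ)\}$ has a limit law that does not depend on $A'$. However, $\sqrt n\{T(f)-T(f^\circ)\}\ge cA'$, and $A'$ is arbitrary. ∎

## A.5 Proof under partial smoothness

*Proof of Theorem 4.3.* The second term of $\rho_n(r,s)$ is strictly the larger exactly when
$$2s+r<\frac{8sd}{4s+3d}.\tag{A.9}$$
Rearranging gives the stated threshold.

*Impossibility.* The case $p=2$ of Section A.4 applies to any non-affine convex $\varphi$ and uses honesty only at $f^\circ$. It gives the first term of $\rho_n(r,s)$.

Under (A.9), we have $4s+2r<d$. Use the case $p=3$ with $t=k^{-r/d}$, so that the second prior is supported in $\Sigma(r,B)$. By (A.8), $\Delta\ge ck^{-(2s+r)/d}$, and the prior standard deviations are $O(\varepsilon t/\sqrt k)=o(\Delta)$. The divergence is at most $Cn^3k^{-2-(4s+2r)/d}$. Taking $k$ to be a large multiple of $n^{3d/(4s+2r+2d)}\ge n$ gives the second term.

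*Attainability.* We use a one-sided version of the multiscale idea of Kerkyacharian and Picard (1996). Take $\ell=0$ and resolutions
$$m\asymp n^{d/(2s+d)},\qquad k_0\asymp n^{3d/(4s+2r+2d)},\qquad k_j=2^{dj}k_0\ \ (j\le J),\qquad k_J\asymp n^{2d/(4s+d)}.$$
For large $n$, they satisfy $m\le k_0\le k_J$. Let $k_j'$ be the smallest resolution that is at least $m\vee2^{-3dj/2}k_0$, so that $m\le k_j'\le k_0$.

Let $a$ be the histogram of resolution $m$ computed from half of the sample, and put $\delta=\|f-a\|_\infty$. Uniformly over $\Sigma(r,B)$, with probability tending to one,
$$\delta^2\le Cn^{-2r/(2s+d)}\le k_0^{-r/d}.$$
Over $\Sigma(s,B)$, we also have $\delta^4\le C(\log n)^2n^{-4s/(2s+d)}=o(\rho_n(r,s))$ with probability tending to one. We condition on such a pilot. As before, the bound is set to $-\infty$ if $a$ leaves $[1/(2M),2M]^q$.

Put $h_j=\Pi_{k_{j+1}}f-\Pi_{k_j}f$ and
$$S_j=\frac12\int\Big\{\varphi''(a)[h_j,h_j]+\varphi'''(a)[\Pi_{k_j'}f-a,h_j,h_j]\Big\}.$$
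Expand $T(\Pi_{k_{j+1}}f)$ around $\Pi_{k_j}f$ to second order. The linear term integrates to zero. The Hessian is evaluated within $C(k_j')^{-r/d}$ of $\Pi_{k_j'}f$. Linearizing $\varphi''(\Pi_{k_j'}f)$ around $a$ costs at most $C\delta^2$. Hence, for a constant $A_1$ and all $f\in\Sigma(r,B)$,
$$|T(\Pi_{k_{j+1}}f)-T(\Pi_{k_j}f)-S_j|\le A_1(k_j')^{-r/d}\|h_j\|_2^2.$$

Let $P_a$ be the cubic Taylor polynomial of $\varphi$ at $a$. Define the cubic functional
$$Q(f)=\int P_a(\Pi_{k_0}f)+\sum_{j<J}\big\{S_j-A_1(k_j')^{-r/d}\|h_j\|_2^2\big\}.$$
Since $\kappa=3$, we have $P_a\le\varphi$. By Jensen's inequality, $T(\Pi_{k_J}f)\le T(f)$. So $Q(f)\le T(f)$ on $\Sigma(r,B)$. On $\Sigma(s,B)$,
$$T(f)-Q(f)\le C\delta^4+Ck_J^{-2s/d}+Ck_0^{-(2s+r)/d}\sum_{j\ge0}2^{(3r/2-2s)j}\le C\rho_n(r,s).$$

Let $\hat Q$ be the unbiased estimator in (A.1), computed from a Poisson$(n/4)$ number of observations from the other half of the sample. Here $\nu$ is Lebesgue times counting measure and $\tau=4/n$.

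Up to symmetrization, the cubic kernel of $S_j$ is bounded in absolute value by $CK_{k_j'}(z_1,z_2)K_{k_j}(z_2,z_3)$. The quadratic kernels in the $j$-th summand of $Q$ are bounded by $CK_{k_j}$. Since $f$ and $a$ are bounded, the first three derivative kernels of that summand have squared $L^2$ norms $O(1)$, $O(k_j)$ and $O(k_jk_j')$. The same bounds, with $j=0$, hold for $\int P_a(\Pi_{k_0}f)$. By (A.1) and the triangle inequality,
$$(\operatorname{Var}\hat Q)^{1/2}\le C\sum_{j\le J}\Big\{\frac1{\sqrt n}+\frac{\sqrt{k_j}}n+\frac{\sqrt{k_jk_j'}}{n^{3/2}}\Big\}\le C\Big\{\frac{\log n}{\sqrt n}+\frac{\sqrt{k_J}}n+\frac{k_0}{n^{3/2}}\Big\}\le C\rho_n(r,s).$$
The middle step uses $k_jk_j'\le C(2^{-dj/2}k_0^2+nk_j)$.

By Chebyshev's inequality, $L_n=\hat Q-A_2\rho_n(r,s)$ is honest over $\Sigma(r,B)$ for a large constant $A_2$, and it has accuracy $\rho_n(r,s)$ over $\Sigma(s,B)$. ∎
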